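\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remarks}{Remarks}
\newtheorem{discussion}{Discussion}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\mc}{\mathcal}
\newcommand{\mb}{\mathbf}
\newcommand{\bs}{\boldsymbol}
\newcommand{\Reg}{\mathrm{Reg}}
\DeclareMathOperator*{\argmax}{arg\,max}
\allowdisplaybreaks

\title{Minimax-Optimal User Association and Wireless Scheduling with Shorter Time-Scale Rate Adaptation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A wireless link can change its transmission rate in every slot, while users are associated and scheduled only once per frame. Wu, Zeng and Li studied how to learn both decisions under fairness constraints. For $K$ frames of $T$ slots, they obtained $O(T\sqrt{KT\log(KT)})$ regret and zero fairness violation after a transient, given a known Slater constant. We determine the minimax regret of this problem up to universal constants. Our algorithm has $O(\sqrt{KT}+T)$ regret and zero fairness violation from the first frame, and it needs neither Slater's condition nor the horizon. Its full regret bound is an explicit function of the network size, the frame length, the horizon, each user's quota and each entry of the rate table. For networks of two or more access points with a common capacity, we prove a matching lower bound for every value of these parameters. It applies to all policies that meet the quotas with the required probability in each frame. When the load is bounded away from one, it also applies to all policies that meet them on average. The results cover both arbitrary channels and channels on which higher rates succeed less often. Finally, a deterministic variant keeps every user's scheduling debt bounded on every sample path, at an additional regret that does not grow with $K$.
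\end{abstract}

\begin{IEEEkeywords}
User Scheduling, Rate Adaptation, Fairness, Minimax Regret, Lower Bound.
\end{IEEEkeywords}

\section{Introduction}
In a dense Wi-Fi or millimeter-wave deployment, a controller makes two kinds of decisions. It assigns some of the $N$ users to the $L$ access points (APs), and since handovers are expensive, it keeps this assignment for a frame of $T$ slots. Each scheduled link also picks one of $M$ rates $r_1<\dots<r_M$, and this choice can change in every slot. The success probabilities have to be learned from acknowledgments. Meanwhile, user $n$ is promised a fraction $\lambda_n$ of the frames, which we call its quota.

Wu, Zeng and Li \cite{wu2026} formulated this problem and proposed the OUTTA algorithm, a MaxWeight rule driven by virtual queues and Upper Confidence Bound (UCB) estimates. OUTTA is given a constant $\delta>0$ such that the quotas $\lambda_n+\delta$ are feasible. Apart from terms that do not depend on $K$, their regret bound over $K$ frames has order
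\begin{equation}\label{eqn:old}
r_MT\sqrt{LMNS_{\max}KT\log(KT)}+r_MLMNT\log(KT)+NT\sqrt K/\delta ,
\end{equation}
where $S_{\max}$ is the largest number of links in a schedule. Their bound on the fairness violation reaches zero after a number of frames that exceeds $r_M^4L^4N^9/\delta^4$. The bound \eqref{eqn:old} grows as $T^{3/2}$, although their simulations show little dependence on $T$, and no lower bound accompanies it.

Results on combinatorial multi-armed bandits (MAB) with one time scale do not close this gap, for three reasons. First, a bandit algorithm that acts once per frame and treats the frame as one sample has a guarantee of order $T\sqrt K$, whereas $KT$ samples should allow $\sqrt{KT}$. Second, quotas have two effects. They restrict the choice of users, but they also force the controller to learn a good AP and a good rate for users it would otherwise drop. Third, the rates have different rewards and different variances, so their number $M$ does not measure the difficulty of rate adaptation.

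We account for all three effects with a single explicit function $\Psi(K)$, defined in \eqref{eqn:Psi}. Our contributions are as follows.
\begin{itemize}
\item We give an algorithm with zero fairness violation and regret $O(\Psi(K))$ at every horizon, for any interference constraints and any feasible quotas (cf. Section \ref{sec:alg}). In particular, its regret is
\begin{equation}\label{eqn:new}
O\Big(\Gamma\sqrt{LNS_{\max}KT}+r_MLNT\Big),\qquad \Gamma\triangleq\max_m r_m\sqrt{M-m+1}\le r_M\sqrt M .
\end{equation}
This reduces the order of the leading term of \eqref{eqn:old} by a factor of at least $T\sqrt{\log(KT)}$, and it removes $\delta$.
\item We prove that $\Psi(K)$ is the minimax regret, up to universal constants, of networks with $L\ge2$ APs that each serve at most $C$ users. This holds for each quota vector, rate table, frame length and horizon. Proposition \ref{prop:lower} specifies the fairness requirements under which it holds.
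\item We give a deterministic variant whose virtual queues never exceed $N$ (cf. Section \ref{sec:det}). Given the same $\delta$ as OUTTA, it meets the quotas on every sample path and in every window of at least $N/\delta$ frames.
\end{itemize}

\emph{Note on Notation}: Vectors are bold and sets are calligraphic. We write $x^+=\max\{x,0\}$ and $\log^+x=(\log x)^+$, with natural logarithms. The symbols $O(\cdot)$ and $\gtrsim$ hide only universal constants, except in the abstract and in Discussion \ref{disc}, where the network is fixed. We have not optimized the constants.

\section{Related Work}
We review the two lines of work on which this paper draws, and identify the ideas we take from each.

\subsection{Rate Adaptation and MAB}
Combes et al. \cite{combes} modeled rate selection on one link as an MAB problem. \"Ozy{\i}ld{\i}r{\i}m et al. \cite{ozy} studied beam and rate selection for many users, and Kao et al. \cite{kao} studied bandits with two nested decisions. In both works all decisions can change in every round. For semi-bandits with $d$ items, actions of size $s$ and $K$ rounds, combinatorial UCB has regret $O(\sqrt{sdK\log K})$ \cite{kveton}, and mirror descent attains the optimal worst-case order $\sqrt{sdK}$ \cite{abl}. Thus the order $r_M\sqrt{LMNS_{\max}K}$ is already known when $T=1$ and there are no quotas.

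Our exploration bonus comes from the MOSS algorithm of Audibert and Bubeck \cite{moss}. So does the separate treatment of underestimates and overestimates (see \cite[Ch.~9]{ls}). Ye et al. \cite{ye} extended MOSS to semi-bandits, with regret $O(\sqrt{sdK}\log s)$. Variance-sensitive versions appear in \cite{menard,zamir}, and confidence intervals on a square-root scale appear in \cite{yang}. Joulani et al. \cite{joulani} showed that delayed feedback has an additive cost in stochastic bandits, which suggests an additive cost for long frames. When higher rates succeed less often, rate selection on one link is a posted-price problem. We use the discretization and the equal-revenue perturbations that Kleinberg and Leighton \cite{kl} used for pricing, together with the change-of-measure method of Auer et al. \cite{auer}.

\subsection{Wireless Scheduling with Constraints}
Li et al. \cite{li} combined virtual queues with UCB to enforce quotas. Liu et al. \cite{liu21} obtained square-root regret, up to logarithms, and eventually zero violation under Slater's condition. The OUTTA algorithm \cite{wu2026} and the pick-and-compare algorithm of \cite{wu2025} follow this approach.

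A second approach solves an optimistic linear program and samples an action from its solution \cite{sank,liu22}. With one time scale, the UCB-LP algorithm of \cite{liu22} attains zero expected violation and logarithmic instance-dependent regret, which improves to a constant for fairness constraints. We use this sampling step, so the mechanism behind our zero violation is not new. Our contribution concerns the worst-case regret, which instance-dependent bounds do not determine. Chen et al. \cite{chen} required a minimum selection probability in each round, and Patil et al. \cite{patil} enforced quotas on every sample path when one arm is played per round. To our knowledge, no earlier work gives matching regret bounds for the problem with two time scales.

\section{System Model}
We use the model of \cite{wu2026}. Frame $k=0,1,\dots$ consists of slots $kT,\dots,(k+1)T-1$. A \emph{link} is a pair $e=(l,n)$ of an AP and a user. At time $kT$ the controller chooses a schedule $\mb S(kT)$ from a known set $\mc S\subseteq\{0,1\}^{L\times N}$ and keeps it for the frame. We assume only that a schedule gives each user at most one AP, and that $S_{\max}\triangleq\max_{\mb S\in\mc S}\sum_eS_e\ge1$. The main example is the \emph{access network} with integer capacity $C\ge1$. There, $\mc S$ contains all schedules in which each user has at most one AP and each AP has at most $C$ users, so $S_{\max}=\min\{N,CL\}$.

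In slot $t$, each scheduled link $e$ chooses a rate index $m_e(t)$, observes the success indicator $X_{e,m_e(t)}(t)\in\{0,1\}$, and delivers $r_{m_e(t)}X_{e,m_e(t)}(t)$. All rates are positive. The arrays $\mb X(t)$ are i.i.d. over slots, with unknown means $\mu_{e,m}$. Entries within one slot may be dependent. We consider two classes of channels. In the \emph{general class}, the means are arbitrary, as in \cite{wu2026}. In the \emph{monotone class}, $\mu_{e,1}\ge\dots\ge\mu_{e,M}$ for every $e$, which holds whenever success is decided by increasing SNR thresholds. The controller knows the class.

Let $\theta_{e,m}=r_m\mu_{e,m}$ and $\theta_e=\max_m\theta_{e,m}$. For quotas $\bs\lambda\in[0,1]^N$, the fair average schedules form the polytope
\[
\mc P\triangleq\Big\{\mb x\in\operatorname{conv}(\mc S):\ \sum_lx_{l,n}\ge\lambda_n\ \ \forall n\Big\}.
\]
We assume that $\mc P$ is nonempty, and fix $\mb x^*\in\argmax_{\mb x\in\mc P}\langle\bs\theta,\mb x\rangle$. The cumulative regret is
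\[
\Reg(KT)\triangleq\underbrace{KT\langle\bs\theta,\mb x^*\rangle}_{\mathrm{OPT}}-\underbrace{\bE\sum_{k=0}^{K-1}\sum_{t=kT}^{(k+1)T-1}\sum_eS_e(kT)\theta_{e,m_e(t)}}_{\mathrm{ALG}} .
\]
The benchmark of \cite{wu2026} uses the quotas $\lambda_n+\delta$ and is no larger than OPT. Our upper bounds therefore also hold for the regret defined there.

Let $H_n$ be the number of frames, among the first $K$, in which user $n$ is scheduled. As in \cite{wu2026}, the cumulative fairness violation is $T\sum_n(\lambda_nK-\bE H_n)^+$. A policy is \emph{weakly fair} at horizon $K$ if this quantity is zero for every channel in the class. It is \emph{frame-wise fair} if, for every such channel and every frame, each user $n$ is scheduled with probability at least $\lambda_n$ given the earlier schedules, rates and outcomes. A frame-wise fair policy is weakly fair at every horizon.

\section{Algorithm Design and Performance Analysis}\label{sec:alg}
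The algorithm first decides how accurately each user's links are worth learning. Define the \emph{spare capacity} and the \emph{share} of user $n$ by
\[
\sigma\triangleq S_{\max}-\sum_n\lambda_n,\qquad y_n\triangleq\lambda_n+\sigma/N .
\]
For a nonempty set $\mc B$ of rates, let $d(\mc B)=\min\mc B$ in the general class. In the monotone class, let $d(\mc B)$ be the smallest distance between two points of $\mc B\cup\{0\}$. For $h>0$, put
\begin{equation}\label{eqn:eps}
\alpha(h)\triangleq\max_{\mc B}\min\Big\{d(\mc B),\ (\min\mc B)\sqrt{|\mc B|/h}\Big\},\qquad
\epsilon(h)\triangleq\max\big\{\alpha(h),\ r_M\min\{1,T/h\}\big\},
\end{equation}
and let $\epsilon(0)=r_M$. We call $\epsilon(h)$ the \emph{tolerance} of a link that has a budget of $h$ slots. Its first term is the loss per slot from noisy rate selection, and its second is the loss from spending a whole frame to try the link. The function $\epsilon(h)$ takes values in $(0,r_M]$ and is nonincreasing, while $h\epsilon(h)$ is nondecreasing and unbounded. The same is true of $\alpha$. Our regret rate is
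\begin{equation}\label{eqn:Psi}
\Psi(K)\triangleq KT\sum_{n=1}^Ny_n\,\epsilon\Big(\frac{y_nKT}{L}\Big).
\end{equation}

Given a tolerance $\epsilon_n$, user $n$ retains a set $\mc B_n$ of rates. In the general class, it retains all rates above $\epsilon_n$. In the monotone class, it scans the rates upward and retains each one that exceeds the last retained value, initially $0$, by more than $\epsilon_n$.

For a link $e=(l,n)$ and a rate $r_m\in\mc B_n$, let $\bar\mu_i$ be the mean of the first $i$ observed outcomes, and let $a=\epsilon_n/r_m<1$. Define
\begin{equation}\label{eqn:index}
\beta(i)=\sqrt{\frac2i\log^+\frac1{a^2i}},\qquad \omega_0=1,\qquad \omega_i=\min\Big\{\omega_{i-1},\big(\sqrt{\bar\mu_i}+\beta(i)\big)^2\Big\}.
\end{equation}
The estimate $w_{e,m}(t)$ equals $\omega_i$, where $i$ is the number of outcomes observed before slot $t$. The weight of the link is $W_e(t)=\max_{r_m\in\mc B_n}r_mw_{e,m}(t)$, or $0$ if $\mc B_n$ is empty.

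\begin{algorithm}[H]
\caption{\underline{T}olerance-based \underline{A}ssociation, \underline{S}cheduling and \underline{R}ate Adaptation (TASR) Algorithm}
Run phases $j=0,1,\dots$, where phase $j$ has $K_j=\max\{K:\Psi(K)\le2^j\Psi(1)\}$ frames. When phase $j$ starts, discard all samples, set $h_n=y_nK_jT/L$ and $\epsilon_n=\epsilon(h_n)$, and form the sets $\mc B_n$.

When frame $k$ starts, compute
\[
\mb x(k)\in\argmax_{\mb x\in\mc P}\langle\mb W(kT),\mb x\rangle ,
\]
and draw a random schedule $\mb S(kT)\in\mc S$ with conditional mean $\mb x(k)$.

In each slot $t$ of the frame, every scheduled link $e$ uses a retained rate that attains $W_e(t)$. If it has no retained rate, it uses $r_M$.
\end{algorithm}

The running minimum in \eqref{eqn:index} makes each weight nonincreasing within a phase. Hence the errors caused by fixing the schedule for a frame telescope, and they cost at most $r_MT$ per link, whatever the value of $M$. The square root makes the estimate sharper for rates that rarely succeed. The phases double $\Psi$, and not the horizon, so that the cost of trying each link is not multiplied by a logarithm.

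On an access network, each frame takes polynomial time. The linear program has $LN$ nonnegative variables and $L+2N$ constraints. Dependent rounding \cite{gandhi} then produces a $0$--$1$ matrix with mean $\mb x(k)$ whose row and column sums are those of $\mb x(k)$ rounded up or down, and such a matrix is a schedule.

We begin the analysis with fairness.

\begin{proposition}[Cumulative Fairness Violation]\label{prop:fair}
TASR is frame-wise fair. For every $K$, its cumulative fairness violation is zero, and $\bP(H_n\le\lambda_nK-z)\le e^{-2z^2/K}$ for all $n$ and $z>0$.
\end{proposition}
\begin{IEEEproof}
Given the past, user $n$ is scheduled with probability $\sum_lx_{l,n}(k)\ge\lambda_n$. Hence $H_n$ stochastically dominates a Binomial$(K,\lambda_n)$ variable, and Hoeffding's inequality applies.
\end{IEEEproof}

\begin{proposition}[Cumulative Regret]\label{prop:regret}
For every $\mc S$, every feasible $\bs\lambda$, every channel in the given class and every $K\ge1$, TASR satisfies
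\[
\Reg(KT)\le1296\,\Psi(K).
\]
Moreover,
\begin{equation}\label{eqn:simple}
\Psi(K)\le r_MLNT+\Gamma\sqrt{LKT}\sum_n\sqrt{\lambda_n+\sigma/N}\le r_MLNT+\Gamma\sqrt{LNS_{\max}KT}.
\end{equation}
In the monotone class we also have $\Psi(K)\le r_MLNT+r_M(LN)^{1/3}(S_{\max}KT)^{2/3}$, for any number of rates.
\end{proposition}
\begin{IEEEproof}
We charge each link for underestimating its throughput, for overestimating it, and for the change of its weight during frames. The tolerances balance these charges. Appendix \ref{app:regret} gives the full proof.
\end{IEEEproof}

\begin{remarks}
For all sufficiently large $K$, $\Psi(K)$ equals $\Gamma\sqrt{LKT}\sum_n\sqrt{\lambda_n+\sigma/N}$. The rate table enters through $\Gamma$, which has order $r_M\sqrt M$ for the table $r_m=mr_1$ and equals $r_M$ when each rate is at least twice the previous one. The quotas enter through a sum of order $\sum_n\sqrt{\lambda_n}+\sqrt{N\sigma}$. The first part pays for finding a good AP and rate for the guaranteed service. The second pays for finding the users who should receive the spare capacity.
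\end{remarks}

The next result shows that none of these dependences can be improved.

\begin{proposition}[Regret Lower Bound]\label{prop:lower}
There is a universal constant $c_0>0$ with the following property. Fix an access network with $L\ge2$, feasible quotas, a rate table, integers $K,T\ge1$, and either channel class.
\begin{enumerate}
\item[(a)] Every frame-wise fair policy has $\Reg(KT)\ge c_0\Psi(K)$ on some channel in the class.
\item[(b)] Every policy that is weakly fair at horizon $K$ has $\Reg(KT)\ge c_0(\sigma/S_{\max})^{3/2}\Psi(K)$ on some channel in the class.
\end{enumerate}
Both statements hold even if the policy knows $K$ and the links are independent.
\end{proposition}
\begin{IEEEproof}
One construction hides a good AP and rate for every user in a suitable group, and yields the cost of the quotas. A second hides good links at a few random users, and yields the cost of the spare capacity. Exchange arguments account for users who compete for the same AP. Appendix \ref{app:lower} gives the full proof.
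\end{IEEEproof}

\begin{remarks}
By part (a), TASR is minimax optimal among frame-wise fair policies at all horizons simultaneously. By part (b), it is also optimal under the fairness notion of \cite{wu2026} whenever the load $\sum_n\lambda_n/S_{\max}$ is bounded away from one. The load in the experiments of \cite{wu2026} is $0.7$. The lower bounds refer to our benchmark OPT. It coincides with the benchmark of \cite{wu2026} when $N\le CL$, because it is then optimal to serve every user in every frame.
\end{remarks}

\begin{discussion}\label{disc}
Fix a network and a channel with $\mathrm{OPT}>0$. Proposition \ref{prop:regret} gives the approximation ratio $\mathrm{ALG}/\mathrm{OPT}\ge1-O(1/\sqrt{KT}+1/K)$, whereas \eqref{eqn:old} gives $1-O(\sqrt{T\log(KT)/K})$. For a fixed total of $\tau=KT$ slots, the minimax regret in Proposition \ref{prop:lower}(a) has order $\sqrt\tau+T$. Frames can therefore be lengthened to order $\sqrt\tau$, which saves handovers, without changing the order of the regret. Longer frames necessarily increase it.
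\end{discussion}

\section{Deterministic Algorithm Design}\label{sec:det}
Under TASR, the realized service of a user fluctuates around its mean. We now remove the randomization. Keep virtual queues with $Q_n(0)=0$ and
\[
Q_n(k+1)=\Big(Q_n(k)+\lambda_n-\sum_lS_{l,n}(kT)\Big)^+ .
\]
The algorithm plans $N+1$ frames fractionally and executes one of them. The counting argument that makes this possible is in the spirit of Grinberg and Sevast'yanov's proof of the Steinitz lemma \cite{gs}.

\begin{algorithm}[H]
\caption{\underline{D}eterministic TASR (D-TASR) Algorithm}
Follow TASR, but compute the phase lengths with $\Psi'(K)=\Psi(K)+r_MLN^2T$ in place of $\Psi(K)$. When frame $k$ starts, find an optimal vertex $\pi_k$ of
\begin{align*}
\max_{\pi\ge0}\quad&\sum_{\mb S\in\mc S}\pi(\mb S)\langle\mb W(kT),\mb S\rangle\\
\text{s.t.}\quad&\sum_{\mb S}\pi(\mb S)=N+1,\qquad \sum_{\mb S}\pi(\mb S)\sum_lS_{l,n}\ge Q_n(k)+\lambda_n\quad\forall n .
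\end{align*}
Use any schedule $\mb S(kT)$ with $\pi_k(\mb S(kT))\ge1$. The queues are never reset.
\end{algorithm}

\begin{proposition}[Sample-Path Fairness]\label{prop:det}
D-TASR is well defined for every $\mc S$ and every feasible $\bs\lambda$. On every sample path, it schedules user $n$ at least $\lambda_nK'-N$ times in any $K'$ consecutive frames. For every $K$,
\[
\Reg(KT)\le1296\big(\Psi(K)+r_MLN^2T\big).
\]
\end{proposition}
\begin{IEEEproof}
The unused part of one plan, together with one frame of the benchmark, is a feasible plan for the next frame. This bounds the queues and lets the optimal values telescope. Appendix \ref{app:det} gives the full proof.
\end{IEEEproof}

\begin{remarks}
Suppose that $\delta$ is known, as in \cite{wu2026}, and run D-TASR with the quotas $\lambda_n+\delta$. It then meets the quotas $\lambda_n$ surely in every window of at least $N/\delta$ frames. Its regret against the benchmark of \cite{wu2026} is $O(\Gamma\sqrt{LNS_{\max}KT}+r_MLN^2T)$. We do not know whether the additive term is optimal under sample-path fairness.
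\end{remarks}

\section{Conclusion}
We determined the minimax regret of fair user association and scheduling with faster rate adaptation. The frame length contributes only an additive term, no logarithmic factor is needed, and the effects of the quotas and the rate table are explicit. The upper bounds hold for arbitrary interference constraints, and the lower bounds hold for access networks with at least two APs. We have not determined the exact rate for a single AP, for other feasible sets, or for weakly fair policies as the load tends to one.

\appendices

\section{Proof of Proposition \ref{prop:regret}}\label{app:regret}
We use the following lemma, which is proved in Appendix \ref{app:index}.

\begin{lemma}\label{lem:index}
For i.i.d. Bernoulli$(\mu)$ outcomes and $a\in(0,1)$, the sequence \eqref{eqn:index} satisfies
\[
\bE\sup_{i\ge0}(\mu-\omega_i)^+\le11a,\qquad \sum_{i\ge0}\bE(\omega_i-\mu-a)^+\le\frac{9\sqrt\mu}a+\frac{12}{\sqrt a}.
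\]
\end{lemma}

Fix a phase $j$ and consider its first $K'\le K_j$ frames. We show that their regret is at most $324\Psi$, where $\Psi=\Psi(K_j)$. Time is counted from the start of the phase, and weights at its end are taken before the reset. For $e=(l,n)$, write $\epsilon_e=\epsilon_n$ and $h_e=h_n$, so that $\Psi=\sum_e\epsilon_eh_e$.

\emph{Step 1: Tolerances.} Since $y_n\ge\sigma/N$, the monotonicity of $\epsilon(h)$ and $h\epsilon(h)$ gives
$\sigma\max_n\epsilon_n\le\sigma\,\epsilon(\sigma K_jT/(NL))\le\sum_ny_n\epsilon_n$. Hence, for every $\mb x\in\mc P$,
\begin{equation}\label{eqn:tol}
K_jT\langle\bs\epsilon,\mb x\rangle\le K_jT\Big(\sum_n\lambda_n\epsilon_n+\sigma\max_n\epsilon_n\Big)\le2\Psi .
\end{equation}

\emph{Step 2: Retained rates.} Let $v_e$ be the largest $\theta_{e,m}$ over the retained rates, or $0$ if there are none. Then
\begin{equation}\label{eqn:prune}
v_e\ge\theta_e-\epsilon_e .
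\end{equation}
Indeed, a discarded rate $r_m\le\epsilon_e$ has throughput at most $\epsilon_e$. Other rates are discarded only in the monotone class, where there is a retained rate $r_{m'}\in[r_m-\epsilon_e,r_m)$. In that case $\theta_{e,m}\le r_{m'}\mu_{e,m'}+\epsilon_e$.

Suppose that $\mc B_n$ is nonempty. Then $\epsilon_e<r_M$, so \eqref{eqn:eps} gives $h_e>T$ and
\begin{equation}\label{eqn:frame}
r_MT\le\epsilon_eh_e .
\end{equation}
The set $\mc B$ of the $i$ largest retained rates has $d(\mc B)>\epsilon_e\ge\alpha(h_e)$. By the definition of $\alpha$, the $i$th largest retained rate is therefore at most $\epsilon_e\sqrt{h_e/i}$. In particular, at most $\epsilon_e^2h_e/u^2$ retained rates exceed $u>0$, and $|\mc B_n|\le h_e$. Using $\sum_{i\le I}i^{-1/2}\le2I^{1/2}$ and $\sum_{i\le I}i^{-3/4}\le4I^{1/4}$, we obtain
\begin{equation}\label{eqn:sums}
\sum_{r\in\mc B_n}r\le2\epsilon_eh_e,\qquad \sum_{r\in\mc B_n,\,r>u}r^{3/2}\le\frac{4\epsilon_e^2h_e}{\sqrt u}.
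\end{equation}

\emph{Step 3: Samples.} List the outcomes observed for a pair $(e,m)$ in these frames, and extend the list by fresh independent Bernoulli$(\mu_{e,m})$ variables. Each decision to use the pair precedes the outcome, so the list is i.i.d. The list is also independent of the event $\mc E_{e,m}$ that the pair is used at all, because this event is decided before the first entry is drawn.

Apply Lemma \ref{lem:index} to a retained rate that attains $v_e$. This gives a random variable $U_e\ge0$ such that
\begin{equation}\label{eqn:under}
W_e(t)\ge v_e-U_e\ \text{ for all }t,\qquad \bE U_e\le11\epsilon_e .
\end{equation}
If no rate is retained, take $U_e=0$.

\emph{Step 4: Decomposition.} Below, $k$ ranges over the $K'$ frames and $t$ over the slots of frame $k$. The regret equals $G_1+\dots+G_5$, where
\begin{align*}
G_1&=T\sum_k\bE\langle\bs\theta-\mb W(kT),\mb x^*\rangle,&
G_2&=T\sum_k\bE\langle\mb W(kT),\mb x^*-\mb S(kT)\rangle,\\
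G_3&=T\sum_k\bE\langle\bs\epsilon,\mb S(kT)\rangle,&
G_4&=\sum_{k,t,e}\bE\big[S_e(kT)\big(W_e(kT)-W_e(t)\big)\big],\\
G_5&=\sum_{k,t,e}\bE\big[S_e(kT)\big(W_e(t)-\theta_{e,m_e(t)}-\epsilon_e\big)\big].
\end{align*}
By \eqref{eqn:prune}, \eqref{eqn:under} and \eqref{eqn:tol}, $G_1\le12K_jT\langle\bs\epsilon,\mb x^*\rangle\le24\Psi$. The conditional mean of $\mb S(kT)$ maximizes $\langle\mb W(kT),\cdot\rangle$ over $\mc P$, so $G_2\le0$ and $G_3\le2\Psi$.

Links without retained rates contribute at most zero to $G_4$ and $G_5$. For any other link, $W_e$ is nonincreasing. Its contribution to $G_4$ is thus at most $T\sum_k\bE[W_e(kT)-W_e((k+1)T)]\le r_MT$. By \eqref{eqn:frame}, $G_4\le\Psi$.

It remains to bound $G_5$. When link $e$ uses rate $r_m$ for the $(i+1)$th time, its weight is $r_m\omega_i$. By Step 3 and Lemma \ref{lem:index}, its contribution is at most
\begin{equation}\label{eqn:over}
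\sum_{r_m\in\mc B_n}\bP(\mc E_{e,m})\,r_m^{3/2}\Big(\frac{9\sqrt{\theta_{e,m}}}{\epsilon_e}+\frac{12}{\sqrt{\epsilon_e}}\Big).
\end{equation}
By \eqref{eqn:sums} with $u=\epsilon_e$, the second terms sum to at most $48\epsilon_eh_e$. The first terms vanish if $v_e=0$, so let $v_e>0$. For the retained rates above $v_e/2$, we use $\theta_{e,m}\le v_e$ and \eqref{eqn:sums} to get
\[
\sum_{r_m>v_e/2}r_m^{3/2}\sqrt{\theta_{e,m}}\le4\sqrt2\,\epsilon_e^2h_e .
\]
A rate $r_m\le v_e/2$ is used only when $W_e(t)\le v_e/2$, which requires $U_e\ge v_e/2$. Markov's inequality gives $\bP(\mc E_{e,m})\le22\epsilon_e/v_e$. Since $\theta_{e,m}\le r_m$,
\[
\sum_{r_m\le v_e/2}\bP(\mc E_{e,m})\,r_m^{3/2}\sqrt{\theta_{e,m}}\le11\epsilon_e\sum_{r\in\mc B_n}r\le22\epsilon_e^2h_e .
\]
Thus \eqref{eqn:over} is at most $(48+9(4\sqrt2+22))\epsilon_eh_e\le297\epsilon_eh_e$, and $G_5\le297\Psi$. The five bounds add up to $324\Psi$.

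\emph{Step 5: Phases.} Suppose that the horizon $K$ ends in phase $j$. The regret is at most $324\sum_{i\le j}2^i\Psi(1)$. If $j=0$, this is at most $324\Psi(K)$. Otherwise $K>K_{j-1}$, so $\Psi(K)>2^{j-1}\Psi(1)$ and the regret is at most $1296\Psi(K)$.

Finally, a set of rates with minimum $r_m$ has at most $M-m+1$ elements. Hence $h\epsilon(h)\le r_MT+\Gamma\sqrt h$. This gives \eqref{eqn:simple}, by the Cauchy--Schwarz inequality and $\sum_ny_n=S_{\max}$. In the monotone class, $d(\mc B)|\mc B|\le r_M$, so $\alpha(h)^3\le r_M^3/h$. The last claim follows from the concavity of $h^{2/3}$.

\section{Proof of Proposition \ref{prop:lower}}\label{app:lower}
Write $s=S_{\max}$, $\bar\sigma=\min\{1,\sigma\}$ and $f(y)=KTy\,\epsilon(yKT/L)$, so that $\Psi(K)=\sum_nf(y_n)$. The function $f$ is nondecreasing. It is also subadditive, because $f(y)/y$ is nonincreasing. For a given policy, let $R$ be the largest regret over the channels in the class that have independent links. The next two lemmas are proved in Appendix \ref{app:lemmas}.

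\begin{lemma}\label{lem:quota}
Every frame-wise fair policy has $R\gtrsim\sum_nf(\lambda_n)$.
\end{lemma}

\begin{lemma}\label{lem:spare}
Let the policy be weakly fair, and let $\sigma>0$, $y\ge\sigma/N$ and $\chi\ge\bar\sigma$. Suppose that a set $\mc V$ of at least $N/2$ users has the following two properties for each $n\in\mc V$.
\begin{enumerate}
\item[(i)] $\lambda_n\le y$.
\item[(ii)] For every channel and every $k$, given the history up to and including $\mb S(kT)$, the expected number of frames among $k,\dots,K-1$ that serve user $n$ is at most $\chi K$.
\end{enumerate}
Then, with $\eta=\bar\sigma/\chi$,
\[
R\gtrsim\sqrt\eta\,\sigma KT\,\alpha(yKT/L)\qquad\text{and}\qquad R\gtrsim r_MT\min\{\sigma K,\eta LN\}.
\]
\end{lemma}

\emph{Part (a).} We have $\Psi(K)\le\sum_nf(\lambda_n)+Nf(\sigma/N)$. If $\sigma=0$, or if at least half of the quotas exceed $\sigma/N$, the second term is at most twice the first and Lemma \ref{lem:quota} suffices.

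Otherwise, let $y=\sigma/N$ and $\mc V=\{n:\lambda_n\le y\}$. In each frame the other users take at least $\sum_{n'\ne n}\lambda_{n'}$ places in conditional expectation. So a user $n\in\mc V$ is served with conditional probability at most $\min\{1,\lambda_n+\sigma\}\le2\bar\sigma$. Thus (ii) holds with $\chi=2\bar\sigma+1/K$, and $\eta\ge\frac13\min\{1,\bar\sigma K\}$.

Since $N\bar\sigma\ge\sigma$, Lemma \ref{lem:spare} gives $R\gtrsim r_MT\min\{\sigma K,LN\}$. We also have $R\gtrsim\sigma KT\alpha(yKT/L)$. If $\bar\sigma K\ge1$, this follows from the lemma. If $\bar\sigma K<1$, it follows from the previous bound, because then $\sigma K<N$ and $\alpha\le r_M$. The larger of these two lower bounds is $Nf(\sigma/N)$. Together with Lemma \ref{lem:quota}, this proves (a).

\emph{Part (b).} A weakly fair policy has nonnegative regret, so we may assume that $\kappa\triangleq\sigma/s>0$. At least half of the quotas are at most $y=2s/N$. Property (ii) holds with $\chi=1$, so $\eta=\bar\sigma\ge\kappa$. Put $h=sKT/(LN)$. Lemma \ref{lem:spare} and $\alpha(2h)\ge\alpha(h)/2$ give $R\gtrsim\kappa^{3/2}sKT\epsilon(h)$. On the other hand, $f(y_n)\le KT(y_n+s/N)\epsilon(h)$ for every $n$. Hence $\Psi(K)\le2sKT\epsilon(h)$, which proves (b).

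\section{Proof of Proposition \ref{prop:det}}\label{app:det}
Let $q^*$ be a distribution on $\mc S$ with mean $\mb x^*$. In frame $0$, the plan $(N+1)q^*$ is feasible. Suppose that the program is feasible in frame $k$. It has $N+1$ constraints besides nonnegativity, so $\pi_k$ has at most $N+1$ positive entries. They sum to $N+1$, so one of them is at least $1$.

Subtract $1$ from the entry of the chosen schedule. The remainder $\pi'$ is nonnegative and has mass $N$. It gives user $n$ a service of at least $Q_n(k+1)$, so $Q_n(k+1)\le N$. Moreover, $\pi'+q^*$ is feasible in frame $k+1$. By induction, the algorithm is well defined. Summing the queue recursion over a window gives the fairness claim.

In Appendix \ref{app:regret}, only the bounds on $G_2$ and $G_3$ depend on how schedules are chosen. Let $V_k\in[0,(N+1)r_MS_{\max}]$ be the optimal value in frame $k$ of a phase, again using the weights before the reset at the end. The vector $\mb z=\sum_{\mb S}(\pi'+q^*)(\mb S)\,\mb S$ has entries in $[0,N+1]$, and
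\[
\langle\mb W(kT),\mb z\rangle=V_k+\langle\mb W(kT),\mb x^*-\mb S(kT)\rangle,\qquad \langle\mb W((k+1)T),\mb z\rangle\le V_{k+1}.
\]
Therefore
\[
\langle\mb W(kT),\mb x^*-\mb S(kT)\rangle\le V_{k+1}-V_k+(N+1)\sum_e\big(W_e(kT)-W_e((k+1)T)\big).
\]
Summing over $k$ gives $G_2\le(N+1)r_MT(S_{\max}+LN)\le4r_MLN^2T$.

In $K'$ frames, user $n$ is served at least $\lambda_nK'-N$ times. The total service beyond these amounts is at most $\sigma K'+N^2$. By \eqref{eqn:tol}, $G_3\le2\Psi(K_j)+r_MN^2T$. The regret of any initial part of phase $j$ is thus at most $324\Psi'(K_j)$, and Step 5 applies with $\Psi'$.

\section{Proof of Lemma \ref{lem:index}}\label{app:index}
For real $I>0$, let $Y_I=\sup_{i\ge I}(\sqrt\mu-\sqrt{\bar\mu_i})$. We first show that $\bP(Y_I>z)\le e^{-Iz^2}$ for $z>0$. This is trivial if $z\ge\sqrt\mu$. Otherwise let $\xi=1-z/\sqrt\mu\in(0,1)$. An outcome $X$ has $\bE\xi^X\le e^{-\mu(1-\xi)}$, so $\xi^{i\bar\mu_i}e^{i\mu(1-\xi)}$ is a nonnegative supermartingale that starts at $1$. If $\bar\mu_i\le\mu\xi^2$, then $\log\xi\ge1-1/\xi$ shows that its logarithm is at least $i\mu(1-\xi)^2=iz^2$. The maximal inequality for nonnegative supermartingales proves the claim. Integrating, for $b\ge0$,
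\[
\bE(Y_I-b)^+\le\tfrac12\sqrt{\pi/I}\,e^{-Ib^2}.
\]

Let $I_j=a^{-2}2^{-j}$. For $j\ge1$ and $I_j\le i<I_{j-1}$, we have $\beta(i)^2\ge(j-1)\log2/I_j$. Summing over these blocks and the block $i\ge I_0$ gives
\[
\bE\sup_{i\ge1}\big(\sqrt\mu-\sqrt{\bar\mu_i}-\beta(i)\big)^+\le\frac{\sqrt\pi\,a}2\Big(1+\sum_{j\ge1}2^{j/2}2^{1-j}\Big)<5.2a .
\]
Since $\mu-x^2\le2(\sqrt\mu-x)^+$ for $x\ge0$, the first bound follows.

For the second bound, the term $i=0$ is at most $1$. For $1\le i\le I_0$, we use $\bE(\bar\mu_i-\mu)^+\le\frac12\sqrt{\mu/i}$ and $\bE\sqrt{\bar\mu_i}\le\sqrt\mu$ to get
\[
\bE(\omega_i-\mu)^+\le\tfrac12\sqrt{\mu/i}+2\sqrt\mu\,\beta(i)+\beta(i)^2 .
\]
Comparison with integrals gives
\[
\sum_{i\le I_0}\frac1{2\sqrt i}\le\frac1a,\qquad \sum_{i\le I_0}\beta(i)\le\frac{2\sqrt\pi}a,\qquad 1+\sum_{i\le I_0}\beta(i)^2\le(1+\log I_0)^2\le12I_0^{1/4}=\frac{12}{\sqrt a}.
\]
For $i>I_0$, we have $\omega_i\le\bar\mu_i$. With $\nu=\mu(1-\mu)$, the fourth central moment of $\bar\mu_i$ is at most $(i\nu+3i(i-1)\nu^2)/i^4\le\mu/i^2$. Also $(x-a)^+\le x^4/(8a^3)$ and $\sum_{i>I_0}i^{-2}\le2a^2$. So these terms sum to at most $\mu/(4a)$. As $1+4\sqrt\pi+\frac14<9$, the lemma follows.

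\section{Proofs of Lemmas \ref{lem:quota} and \ref{lem:spare}}\label{app:lemmas}

\subsection{Preliminaries}
\emph{(P1) Completing an allocation.} By the integrality of the bipartite $b$-matching polytope, $\operatorname{conv}(\mc S)$ consists of all $\mb x\ge0$ whose user totals are at most $1$ and whose AP totals are at most $C$. Call $\mb z\in\prod_n[\lambda_n,1]$ a \emph{service vector} if $\sum_nz_n\le s$. Suppose that $\mb x'\ge0$ has user totals at most $\mb z$ and AP totals at most $C$. Then some $\mb x\in\mc P$ with $\mb x\ge\mb x'$ has user totals $\mb z$. To find it, divide the missing service of each user among the APs in proportion to their unused capacities. These suffice because $s\le CL$.

\emph{(P2) Groups.} Give user $n$ the \emph{cap} $b_n=\min\{1,\lambda_n+2s/N\}$. The caps sum to at most $3s$. Treat the caps above $1/2$ and the other caps as two separate kinds. Within each kind, add users to a group one at a time, and start a new group whenever the total cap would exceed $s/32$. Two consecutive groups have total cap above $s/32$, so there are at most $194$ groups in all. Every nonempty subset $\mc U$ of a group is a singleton or has total cap at most $s/32$.

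Let $\mb z$ be a service vector, and choose $z'_n\in[\min\{z_n,b_n\},z_n]$ for $n\in\mc U$. These values extend to a service vector $\mb z'$ with the same sum as $\mb z$. If $N\le2s$, all caps equal $1$ and we take $\mb z'=\mb z$. If $N>2s$, all caps are at least $2s/N$, so $|\mc U|\le\max\{1,N/64\}\le N/2$. More than $s$ users then lie outside $\mc U$, and they can absorb the service that was removed.

\emph{(P3) Hiding a good rate.} Fix $h>0$ and $0<\gamma\le1/8$, and let $\Delta=\gamma\alpha(h)$. For one user we construct a \emph{null channel} and $J\ge2$ \emph{options}, all in the given class, and a level $v$ with $v+\Delta\le r_M$. They have the following properties.
\begin{itemize}
\item Under the null channel, every link of the user has $\theta_e=v$.
\item Each option changes the null channel on a set of rates at one AP, called its \emph{hit set}, and raises $\theta_e$ there to $v+\Delta$. The hit sets are disjoint, and each AP carries $J/L$ options.
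\item On a hit set, the Kullback--Leibler (KL) divergence from the null outcome to the changed outcome is at most $11\gamma^2J/(Lh)$.
\end{itemize}

Let $\mc B^*$ attain $\alpha(h)$, and let $r^*=\min\mc B^*$. Since $\sum_{i\ge0}\frac34 4^{-i}=1$, some set $\mc B=\mc B^*\cap[2^ir^*,2^{i+1}r^*)$ has at least $\frac34 4^{-i}|\mc B^*|$ elements. With $r=\min\mc B$, we then have
\[
\mc B\subset[r,2r),\qquad r\ge d(\mc B)\ge\alpha(h),\qquad |\mc B|r^2\ge\tfrac34h\,\alpha(h)^2 .
\]
Set $v=r/4$, so that $v+\Delta\le3r/8$. The null channel has success probability $\min\{1,v/r_m\}$ at rate $r_m$. There is one option for each AP and each $\rho\in\mc B$, so $J=L|\mc B|$. It sets the success probability on its hit set to $(v+\Delta)/\rho$.

In the general class, the hit set is $\{\rho\}$. In the monotone class, it consists of the rates in $(\rho v/(v+\Delta),\rho]$, which preserves monotonicity. These intervals have length less than $8\Delta\le d(\mc B)$, so they are disjoint. In both classes, a probability $p_0$ on the hit set moves by at most $\Delta/\rho$ to a value $p_1\in[v/\rho,1/2]$. The KL divergence is at most
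\[
\frac{(p_0-p_1)^2}{p_1(1-p_1)}\le\frac{2\Delta^2}{\rho v}\le\frac{8\Delta^2}{r^2}\le\frac{11\gamma^2|\mc B|}h .
\]

\emph{(P4) Change of measure.} Fix the channels of all users except $n$. Let $\bP_0$ and $\bP_i$ be the laws of the history when user $n$ has the null channel and option $i$, respectively. The history may be cut at a stopping time. Let $Z$ count the slots in it that serve user $n$, and let $Z_i$ count those that use hit set $i$. Then $\sum_iZ_i\le Z$. For the options of (P3), the chain rule for $D_i=\mathrm{KL}(\bP_0\|\bP_i)$ gives
\begin{equation}\label{eqn:kl}
\frac1J\sum_iD_i\le\frac{11\gamma^2\,\bE_0Z}{Lh}.
\end{equation}
Pinsker's inequality bounds the total variation distance by $\sqrt{D_i/2}$. We also use, for any function $F$ of the history,
\begin{equation}\label{eqn:hell}
|\bE_iF-\bE_0F|\le\sqrt{2(\bE_iF^2+\bE_0F^2)D_i}.
\end{equation}
To see this, factor $\bP_i-\bP_0=(\sqrt{\bP_i}+\sqrt{\bP_0})(\sqrt{\bP_i}-\sqrt{\bP_0})$. Then apply the Cauchy--Schwarz inequality and the standard bound $\sum(\sqrt{\bP_i}-\sqrt{\bP_0})^2\le D_i$.

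\subsection{Proof of Lemma \ref{lem:quota}}
\emph{The random channel.} Choose a group $\mc U$ that carries at least $1/194$ of $\sum_nf(\lambda_n)$. All transmissions of the other users succeed, so their links have $\theta_e=r_M$. For $n\in\mc U$, let $h=\lambda_nKT/L$ and distinguish two types.
\begin{itemize}
\item \emph{Type 1}: $h=0$ or $\epsilon(h)=r_M\min\{1,T/h\}$. Under the null channel, all transmissions fail. There is one option per AP, under which all transmissions to that AP succeed. Its hit set contains all rates at that AP. Put $v_n=0$ and $\Delta_n=r_M$.
\item \emph{Type 2}: all other users. Here $\epsilon(h)=\alpha(h)$ and $h>T$. Use (P3) with $\gamma=1/40$, and call its level and gap $v_n$ and $\Delta_n$.
\end{itemize}
Give each $n\in\mc U$ an independent uniform option, and let $l_n$ be its AP. An AP is \emph{overloaded} if the caps of the users whose options lie on it sum to more than $C$. A \emph{miss} of user $n$ is a slot in which it is served outside the hit set of its option.

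\emph{Misses cause regret.} We claim that for every choice of options,
\begin{equation}\label{eqn:miss}
\Reg(KT)\ge\sum_{n\in\mc U:\ l_n\text{ not overloaded}}\Delta_n\,\bE[\text{misses of }n].
\end{equation}
Let $z_n=\bE H_n/K$, and let $g_n\le z_n$ be the expected fraction of the $KT$ slots in which user $n$ uses its hit set. Then
\[
\frac{\mathrm{ALG}}{KT}\le\sum_{n\in\mc U}(v_nz_n+\Delta_ng_n)+r_M\sum_{n\notin\mc U}z_n .
\]
For $n\in\mc U$, let $z'_n=\min\{z_n,b_n\}$. Assign to link $(l_n,n)$ the amount $g'_n=\min\{g_n,z'_n\}$ if $l_n$ is overloaded, and $g'_n=z'_n$ otherwise. This respects the AP capacities. By (P1) and (P2), it extends to a point of $\mc P$ in which the service $z_n-z'_n$ has moved to users outside $\mc U$. Since $r_M\ge v_n+\Delta_n$,
\[
\frac{\mathrm{OPT}}{KT}\ge\sum_{n\in\mc U}\big(v_nz_n+\Delta_n(g'_n+z_n-z'_n)\big)+r_M\sum_{n\notin\mc U}z_n .
\]
The quantity $g'_n+z_n-z'_n$ is always at least $g_n$, and it equals $z_n$ if $l_n$ is not overloaded. This proves \eqref{eqn:miss}.

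\emph{Overloading is rare.} Fix $n\in\mc U$ and the options of the other users. Call an option of user $n$ \emph{blocked} if its AP would be overloaded, and let $\phi$ be the fraction of blocked options. At a blocked AP, the caps of the other users sum to more than $C/2$. If the caps are at most $1/2$, this is because they sum to more than $C-1/2$. If the caps exceed $1/2$, it is because at least $C$ other users must be present. The mean of this sum is at most $s/(32L)\le C/32$. By Markov's inequality, $\phi$ has mean at most $1/16$.

\emph{Each user is served often.} For every channel and every integer $a\ge1$,
\begin{equation}\label{eqn:served}
\bE\min\{H_n,a\}\ge\tfrac12\min\{\lambda_nK,a\}.
\end{equation}
Indeed, let $b=\min\{\lambda_nK,a\}$. By frame-wise fairness, $H_n$ dominates a Binomial$(K,b/K)$ variable $B$. Every integer $x\ge0$ satisfies $\min\{x,a\}\ge x-x(x-1)/(2a)$. Hence $\bE\min\{B,a\}\ge b-b^2/(2a)\ge b/2$.

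\emph{Type 1 users.} Let $F=\min\{H_n,L-1\}$. Let $F_l\le F$ be the number of frames that serve user $n$ before link $(l,n)$ is first scheduled, truncated at $L-1$. Under option $l$, there are at least $TF_l$ misses. The laws $\bP_l$ and $\bP_0$ agree until an outcome of that link is observed, so $\bE_lF_l=\bE_0F_l$.

For each $j\le F$, at least $L-j$ APs have $F_l\ge j$. Thus $\frac1L\sum_lF_l\ge\sum_{j=1}^F(1-j/L)\ge F/2$. By \eqref{eqn:served} and $L-1\ge L/2$,
\[
\frac1L\sum_{l\text{ not blocked}}\bE_lF_l\ge(\tfrac12-\phi)^+\,\bE_0F\ge\tfrac14(\tfrac12-\phi)^+\min\{\lambda_nK,L\}.
\]
On average over the options, user $n$ therefore contributes at least $\frac7{64}r_MT\min\{\lambda_nK,L\}=\frac7{64}f(\lambda_n)$ to \eqref{eqn:miss}.

\emph{Type 2 users.} Here $\lambda_nK>L\ge2$, so $a=\lfloor\lambda_nK\rfloor\ge\lambda_nK/2$. Cut the history at the end of the $a$th frame that serves user $n$, or at the horizon if that comes first. Then $Z\le aT\le Lh$, and $\bE_0Z\ge aT/2$ by \eqref{eqn:served}. By \eqref{eqn:kl} and the inequalities of Pinsker and Jensen, the average total variation distance is at most $\sqrt{5.5}\,\gamma<1/16$. Under option $i$, there are at least $Z-Z_i\in[0,aT]$ misses, and
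\[
\frac1J\sum_{i\text{ not blocked}}\bE_i[Z-Z_i]\ge\Big(1-\frac1J\Big)\bE_0Z-aT\Big(\frac1{16}+\phi\Big)\ge aT\Big(\frac3{16}-\phi\Big).
\]
On average, user $n$ contributes at least $\Delta_naT/8\ge f(\lambda_n)/640$ to \eqref{eqn:miss}. Summing over $\mc U$ proves the lemma.

\subsection{Proof of Lemma \ref{lem:spare}}
Let $u_n=\min\{1,\lambda_n+\sigma\}\ge\bar\sigma$. Since $\sum_nH_n\le sK$, weak fairness gives, for every channel,
\begin{equation}\label{eqn:moments}
\bE H_n\le u_nK,\qquad \sum_{n\in\mc V}\bE H_n\le(|\mc V|y+\sigma)K\le3|\mc V|yK .
\end{equation}
Let $A_k$ indicate that frame $k$ serves a given user $n\in\mc V$. Then $H_n^2\le2\sum_kA_k\sum_{j\ge k}A_j$, so property (ii) gives
\begin{equation}\label{eqn:second}
\bE H_n^2\le2\chi u_nK^2 .
\end{equation}

\emph{Marking users.} Let $q=\max\{1,\lfloor\sigma\rfloor\}\le s$ and $p=q/(32N)\le1/32$. Then $\sigma/2\le q\bar\sigma\le\sigma$. In both constructions below, each user of a certain set is \emph{marked} independently with probability $p$. A marked user $n$ receives an independent uniform option, whose AP $l_n$ is uniform on a set of at least $L/3$ APs. We write $\bar\bE$ for expectations that include these choices, and $\bar\bE_0$ for the same expectation given that the user under consideration is unmarked.

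A marked user is \emph{good} if at most $q$ users are marked in total and at most $C$ are marked at its AP. By Markov's inequality, a marked user fails to be good with probability at most $pN/q+3pN/(CL)\le1/8$.

There is a point $\mb x^\circ\in\mc P$ with total service $s$ and $x^\circ_{l_n,n}\ge u_n$ for all good $n$. To construct it, raise the service of each good user from $\lambda_n$ to $u_n$. This uses at most $q\bar\sigma\le\sigma$ of the spare capacity. Raise services further, within $[0,1]$, until they sum to $s$, and apply (P1).

\emph{First bound.} Use (P3) with $h=yKT/L$ and $\gamma=\sqrt\eta/100$. Mark users of $\mc V$, and give every unmarked user the null channel. Let $G$ count the pairs of a marked user and a slot in which that user is served in its hit set. Comparing with $\mb x^\circ$ gives
\begin{equation}\label{eqn:first}
\bar\bE\,\Reg(KT)\ge\Delta\Big(\tfrac78pKT\sum_{n\in\mc V}u_n-\bar\bE G\Big).
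\end{equation}
Fix $n\in\mc V$ and the other users' channels, and use (P4) on the whole history. As $Z_i\le TH_n$, inequalities \eqref{eqn:hell} and \eqref{eqn:second} give
\[
\bE_iZ_i\le\bE_0Z_i+KT\sqrt{8\chi u_nD_i}\le\bE_0Z_i+KT\big(u_n/8+16\chi D_i\big).
\]
Average over the $J\ge2$ options, and use \eqref{eqn:kl} and \eqref{eqn:moments}:
\[
\frac1J\sum_i\bE_iZ_i\le KT\Big(\tfrac58u_n+176\chi\gamma^2\frac{\bE_0H_n}{yK}\Big).
\]
A user is unmarked with probability at least $1/2$, so $\bar\bE_0H_n\le2\bar\bE H_n$. Also $\chi\gamma^2=10^{-4}\bar\sigma$. By \eqref{eqn:moments},
\[
\bar\bE G\le pKT\Big(\tfrac58\sum_{n\in\mc V}u_n+0.1056\,\bar\sigma|\mc V|\Big)\le\tfrac34pKT\sum_{n\in\mc V}u_n .
\]
Now \eqref{eqn:first} gives $R\ge\frac18\Delta pKT|\mc V|\bar\sigma\ge\Delta\sigma KT/1024$, which is the first bound.

\emph{Second bound.} Let $\mc U$ be the largest intersection of $\mc V$ with a group, so $|\mc U|\ge N/388$. Call $L'=\lfloor L/2\rfloor\ge L/3$ of the APs \emph{far} and the others \emph{near}. Mark users of $\mc U$, and let the option of a marked user be one of its far links. On this \emph{marked link}, every transmission succeeds. All other far links of users in $\mc U$ are \emph{dead}, meaning that every transmission fails. On all remaining links, every rate succeeds with probability $1/2$. These channels belong to both classes. With $v=r_M/2$, the three kinds of links have $\theta_e=2v$, $0$ and $v$.

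We claim that every $\mb x\in\mc P$ satisfies
\begin{equation}\label{eqn:repair}
\frac{\mathrm{OPT}}{KT}\ge v\Big(\sum_ex_e+\sum_{e\text{ marked}}x_e\Big).
\end{equation}
Let $\mb z$ be the user totals of $\mb x$. For $n\in\mc U$, let $g_n$ be the amount on its marked link, or $0$ if it has none, and put $z'_n=\max\{g_n,\min\{z_n,b_n\}\}$. Keep $g_n$ on the marked link, and spread $z'_n-g_n\le b_n$ evenly over the near APs. Each near AP receives at most $\max\{1,s/32\}/\lceil L/2\rceil\le C$. By (P1) and (P2), we can complete this allocation using only users outside $\mc U$. The result has the same total service and the same amounts on marked links as $\mb x$, and it uses no dead link. This proves \eqref{eqn:repair}.

Let $Y$ and $G$ count the pairs of a frame and a scheduled link that is dead or marked, respectively. Then $\mathrm{ALG}\le vT\,\bE[\sum_nH_n+G-Y]$. Applying \eqref{eqn:repair} to the policy's expected average schedule, and then to $\mb x^\circ$, gives
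\begin{equation}\label{eqn:two}
R\ge vT\,\bar\bE Y,\qquad R\ge vT\big(\tfrac78p|\mc U|\bar\sigma K-\bar\bE G\big).
\end{equation}

Fix $n\in\mc U$ and the other users' channels, and let $Y_n$ be the part of $Y$ due to user $n$. The probability that a far link $(l,n)$ is ever scheduled is the same when this link is marked as when $n$ is unmarked. These probabilities sum over $l$ to at most $\bE_0Y_n$. By property (ii), once the link is scheduled, it is used in at most $\chi K$ frames in expectation. Hence
\[
\bar\bE G\le\frac{p\chi K}{L'}\sum_{n\in\mc U}\bar\bE_0Y_n\le\frac{2p\chi K}{L'}\,\bar\bE Y .
\]
If $\bar\bE Y\ge\eta|\mc U|L'/4$, the first inequality in \eqref{eqn:two} gives $R\gtrsim r_MT\eta LN$. Otherwise $\bar\bE G\le\frac12p|\mc U|\bar\sigma K$, and the second gives $R\ge\frac38vTp|\mc U|\bar\sigma K\gtrsim r_MT\sigma K$. This proves the second bound.

\end{document}
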